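\documentclass[pra,onecolumn]{revtex4}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\newcommand{\Eref}{\mathbb{E}_0}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Predicting Fidelities with Autoregressive Quantum States\\ from Classical Shadows in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical shadows predict the fidelity of an unknown $n$-qubit state with any pure target from very few copies, but computing the prediction can take exponential time. We determine this cost, up to constants in the exponent, for \emph{autoregressive} targets used as black boxes. Such a target is specified by a subroutine that returns phases and conditional probabilities in a fixed qubit order. Autoregressive neural networks, matrix product states and stabilizer states are examples. For every $k\le n$ we construct a target-independent single-copy measurement with $\mathcal{O}(n^2)$ gates and one ancilla. From $2^{\mathcal{O}(n/k)}\log(2M)/\epsilon^2$ copies it predicts $M$ such fidelities to accuracy $\epsilon$, each with $\poly(n)2^k$ operations and subroutine calls per copy. For one target and constant accuracy, the choice $k\approx\sqrt n$ gives total cost $2^{\mathcal{O}(\sqrt n)}$. Conversely, every target-independent measurement of $N$ copies, even a joint one, followed by $T$ classical or quantum calls must obey $\log(2N)\log(2NT)=\Omega(n)$. Nonadaptive single-copy Clifford measurements require $\max(N,T)=2^{\Omega(n)}$.
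\end{abstract}

\maketitle

\section{Introduction and Main Results}

\subsection{Motivation}

A classical record of a quantum system is useful only if predictions can be computed from it. Huang and Kueng \cite{HK}, later with Preskill \cite{HKP}, settled the statistical side of this problem for a large class of features. They showed that $\mathcal{O}(B\log(M)/\epsilon^2)$ random Clifford measurements of an unknown state $\rho$ determine any $M$ values $\tr(O_i\rho)$ with $\tr(O_i^2)\le B$. The measurements do not depend on the features, which may be chosen long after the experiment. The main example is the fidelity $\bra\psi\rho\ket\psi$ with a pure target, where $B=1$.

The computational side is much less clear. The fidelity estimator requires the overlap of $\psi$ with a random stabilizer state. This is a sum of $2^n$ terms that cancel almost completely. It can be evaluated for stabilizer targets, and other measurement ensembles have been designed for matrix product states \cite{AHY,Bertoni,SHH} and for free fermions \cite{WHLB}. Each of these solutions uses the algebraic structure of its targets.

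Neural network states have no such structure. Their training was originally based on local measurements \cite{Torlai,Carrasquilla}, and Ref.~\cite{HK} showed numerically how such methods can miss a global feature like the phase of a GHZ state. It left open how to combine neural networks with highly nonlocal measurements, and proposed training them on classical shadows. Wei et al.\ \cite{Wei} implemented this proposal for an autoregressive network on six qubits, and pointed out that the post-processing may be exponentially expensive.

In this work we study the question for all autoregressive models at once.

\begin{definition}[Autoregressive access]\label{def:access}
Write a unit vector $\psi\in\mathbb{C}^{2^n}$ as
\begin{equation}
\psi(b_1\cdots b_n)=\omega(b_1\cdots b_n)\prod_{j=1}^n\sqrt{p(b_j\,|\,b_1\cdots b_{j-1})},\qquad |\omega|=1,
\end{equation}
where $p(\cdot|w)$ is a probability distribution on $\{0,1\}$ for every string $w$ of length less than $n$. A \emph{query} returns $p(0|w)$ for a chosen $w$, or $\omega(x)$ for a chosen $x\in\{0,1\}^n$. We have autoregressive access to a nonzero Hermitian matrix $O$ if we know $\|O\|_2=\sqrt{\tr(O^2)}$ and can query the $2n$-qubit unit vector $O(x,x')/\|O\|_2$, with the bits of $x$ preceding those of $x'$.
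\end{definition}

The qubit order is fixed before the experiment. Nothing else is assumed about $p$ or $\omega$. Access to $\psi$ gives access to $O=\ket\psi\!\bra\psi$ with constant overhead. We count arithmetic operations on the returned numbers at unit cost.

If the target is known during the experiment, its fidelity is easy to estimate. One undoes its preparation with $\mathcal{O}(n)$ coherent queries \cite{GR} and measures. We show that when the target is revealed only afterwards, the optimal cost is neither polynomial nor exponential. It is $2^{\Theta(\sqrt n)}$. We also find the tradeoff between copies and queries that connects this optimum to the constant sample size of Ref.~\cite{HK}.

\subsection{The procedure}\label{sec:procedure}

Fix $1\le k\le n$ and divide the qubits into $K=\lceil n/k\rceil$ consecutive blocks of lengths $k_1,\dots,k_K\le k$. From now on, $x_i$ is the $i$-th block of a string $x$, and $x_{<i}$, $x_{\le i}$ are the corresponding prefixes.

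\paragraph{Data acquisition phase:}
A random \emph{tree-code circuit} $U$ is drawn as follows. Choose a uniformly random \emph{schedule} $h\in\{0,1\}^K$. Call block $i$ \emph{checked} if $h_i=1$ and \emph{free} otherwise. The circuit has three layers.
\begin{enumerate}
\item Multiply $\ket x$ by $(-1)^{q(x)}$, for a uniformly random polynomial $q$ of degree at most two over $\mathbb{F}_2$.
\item Replace each checked block $x_i$ by $x_i+A_ix_{<i}+c_i$. The binary matrices $A_i$ and vectors $c_i$ are uniformly random, and $x_{<i}$ refers to the values before this layer.
\item Apply a Hadamard gate to every qubit in a free block.
\end{enumerate}
This is a real Clifford circuit with $\mathcal{O}(n^2)$ gates.

To measure one copy of $\rho$, draw \emph{two} independent circuits $U,U'$ with schedules $h,h'$. Prepare an ancilla in $\ket+$ and apply $\ket0\!\bra0\otimes U+\ket1\!\bra1\otimes U'$. Measure the system in the computational basis, with outcome $z$. Measure the ancilla in the $X$ or the $Y$ basis, chosen by a fair coin, and label the observed vector $(\ket0+\tau\ket1)/\sqrt2$ by $\tau\in\{\pm1,\pm\mathrm{i}\}$. The \emph{snapshot} $(U,U',z,\tau)$ occupies $\mathcal{O}(n^2)$ bits. A list of $N$ independent snapshots is a \emph{tree-code shadow} of size $N$. Each snapshot defines two real vectors
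\begin{equation}\label{eq:g}
\ket g=2^{n/2}U^\dagger\ket z,\qquad \ket{g'}=2^{n/2}U'^\dagger\ket z .
\end{equation}

\paragraph{Prediction phase:}
Checked blocks tell the predictor where to look, while free blocks preserve interference. With too few checks, exponentially many strings contribute to the overlap with the target. With too many, the variance becomes exponential. The number of checked bits should therefore follow the surprisal $-\log_2p(x_{\le i})$ along the string.

Accordingly, a distribution $p$ on $\{0,1\}^n$ assigns to each string $x$ its own schedule $h^p(x)$. Starting from $r_0=0$, set
\begin{equation}\label{eq:schedule}
h^p_i(x)=\begin{cases}1&\text{if } p(x_{\le i})\le 2^{-r_{i-1}-k_i},\\ 0&\text{otherwise,}\end{cases}
\qquad r_i=r_{i-1}+k_i\,h^p_i(x).
\end{equation}
Here $p(x_{\le i})$ is the marginal probability of the prefix. For a feature $O$, write $|O(x,x')|^2=\|O\|_2^2\,p(x)\,p_x(x')$, where the distributions $p$ and $p_x$ are supplied by Definition~\ref{def:access}. Sorting the entries by schedule gives $O=\sum_{h,h'}O_{hh'}$ with
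\begin{equation}
O_{hh'}(x,x')=O(x,x')\,\one[h^p(x)=h]\,\one[h^{p_x}(x')=h'] .
\end{equation}
A snapshot is used only for the part of $O$ that fits its two schedules:
\begin{equation}\label{eq:estimator}
\hat o=2\cdot4^K\re\big(\tau\bra gO_{hh'}\ket{g'}\big).
\end{equation}
On average, few entries contribute to this expression, and a pruned tree search finds all of them. Algorithm~\ref{alg} combines the estimates by median of means \cite{JVV,HK}.

\begin{algorithm}[H]
\caption{\emph{Prediction from a tree-code shadow.} The parameters are given in Theorem~\ref{thm:upper-detail}.}\label{alg}
\begin{algorithmic}[1]
\State Divide the shadow into $L$ batches of $m$ snapshots.
\For{each batch}
\For{each snapshot in the batch}
\State List all $x$ with $g(x)\ne0$ and $h^p(x)=h$. \Comment{Lemma~\ref{lem:search}}
\State For each listed $x$, list all $x'$ with $g'(x')\neq0$ and $h^{p_x}(x')=h'$. \Comment{Only once for fidelities}
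\State Evaluate Eq.~\eqref{eq:estimator} by summing over the listed pairs.
\EndFor
\State Record the batch average. If the batch exhausts its query budget, stop it and record $0$.
\EndFor
\State Output the median of the $L$ recorded values.
\end{algorithmic}
\end{algorithm}

\subsection{Rigorous performance guarantees}

\begin{theorem}[informal version]\label{thm:upper}
Let $\rho$ be any $n$-qubit state and let $1\le k\le n$. A tree-code shadow of size $2^{\mathcal{O}(n/k)}B\log(2M)/\epsilon^2$ predicts, to accuracy $\epsilon$, any $M$ features $\tr(O_i\rho)$ that have autoregressive access and obey $\tr(O_i^2)\le B$. Each prediction takes $\poly(n)4^k$ queries and operations per snapshot. For fidelities, $\poly(n)2^k$ suffice.
\end{theorem}

Appendix~\ref{app:upper} contains the precise statement and its proof. For $k=n$ we recover the sample size of Ref.~\cite{HK}. For $k=\lceil\sqrt{2n}\rceil$, a fidelity is predicted to constant accuracy from $\mathcal{O}(\sqrt n\,2^{\sqrt{2n}})$ copies with $\poly(n)\,2^{\sqrt{8n}}$ queries and operations in total. We know of no earlier target-independent protocol with a $2^{o(n)}$ guarantee for all autoregressive targets.

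\subsection{Illustrative example applications}

\paragraph{Loss functions for neural networks:}
Autoregressive wave functions based on convolutional, recurrent or transformer networks \cite{Sharir,Hibat,Wei} answer a query with one forward pass. Suppose the network parameters take $P$ bits. With $M=2^P$, a single shadow of size $2^{\mathcal{O}(\sqrt n)}P/\epsilon^2$ gives the quantum fidelity with $\rho$ for \emph{every} parameter setting. Each value takes $2^{\mathcal{O}(\sqrt n)}P/\epsilon^2$ forward passes. Both accuracy and running time hold for all settings simultaneously, so they also cover settings chosen adaptively by an optimizer. This concerns evaluating the loss; we make no claim about finding its minimum.

\paragraph{One data set for many families of targets:}
Queries can be answered in polynomial time for stabilizer states, Slater determinants and matrix product states of polynomial bond dimension. This remains true after applying any diagonal unitary with efficiently computable entries. Matrix product operators of polynomial bond dimension give examples of higher rank. One tree-code shadow serves all of them.

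\paragraph{Amplitudes without marginals (non-example):}
The search is guided by the prefix probabilities in Eq.~\eqref{eq:schedule}. A general restricted Boltzmann machine supplies only unnormalized amplitudes, and Theorem~\ref{thm:upper} does not apply to it. Nor does it apply to models that describe the outcome distribution of a local POVM instead of a wave function \cite{Carrasquilla}.

\subsection{Matching lower bounds}

Our measurement has to guess the schedules of strings that it knows nothing about. One might hope that a better measurement avoids this guess. It cannot.

\begin{theorem}[informal version]\label{thm:lower}
Suppose that a target-independent measurement of $N$ copies, followed by $T$ queries, predicts the fidelity of every $n$-qubit state with every autoregressive target to accuracy $1/4$. Then
\begin{equation}
\log(2N)\cdot\log(2NT)=\Omega(n).
\end{equation}
The measurement may act jointly on all copies, and the queries may be quantum.
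\end{theorem}

The proof is in Appendix~\ref{app:lower}. For every $\sqrt n\le k\le n$, Theorem~\ref{thm:upper} achieves $\log(2N)=\mathcal{O}(n/k)$ and $\log(2NT)=\mathcal{O}(k)$. Thus the two theorems match along this whole curve, up to constant factors in the exponents. Table~\ref{tab} lists three of its points.

\begin{table}[h]
\begin{tabular}{ccc}
\textbf{copies allowed} & \quad\textbf{optimal cost $\max(N,T)$}\quad & \textbf{block length} \\ \hline
$\mathcal{O}(1)$ & $2^{\Theta(n)}$ & $k=n$\\
$\poly(n)$ & $2^{\Theta(n/\log n)}$ & $k\approx n/\log n$\\
unrestricted & $2^{\Theta(\sqrt n)}$ & $k\approx\sqrt n$
\end{tabular}
\caption{Cost of predicting one autoregressive fidelity to constant accuracy from target-independent measurements.}\label{tab}
\end{table}

The control by the ancilla is the only non-Clifford ingredient of our measurement. For nonadaptive single-copy protocols, some such ingredient is necessary.

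\begin{theorem}[informal version]\label{thm:stab}
In the setting of Theorem~\ref{thm:lower}, nonadaptive single-copy Clifford measurements require $\max(N,T)=\Omega(2^{n/6})$, regardless of the circuit ensemble and the estimator.
\end{theorem}

This is proved in Appendix~\ref{app:stab}. In particular, no black-box estimator removes the exponential post-processing cost of standard Clifford shadows.

Both lower bounds concern queries. They do not exclude faster algorithms that inspect the weights of a particular network, or that use the algebraic structure of a particular family.

\section{Discussion}

\subsection{Related work}

\paragraph{Shadows with efficient post-processing}
Clifford \cite{HK,HKP}, shallow \cite{AHY,Bertoni,SHH} and matchgate shadows \cite{WHLB} are efficient on their respective families of targets, where they are faster than our general method. Leone, Oliviero and Hamma \cite{LOH} relate the cost of specific fidelity estimators to the nonstabilizerness of the target. Theorem~\ref{thm:lower} instead covers every measurement and estimator in the query model. The lower bound of Ref.~\cite{HK} also exploits the fact that features are revealed after the measurement. It counts copies only, and is constant for a single fidelity at constant accuracy.

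\paragraph{Certification with few-qubit measurements}
Huang, Preskill and Soleimanifar \cite{HPS} use single-qubit measurements and amplitude queries to estimate a surrogate for the fidelity, and apply it to neural network states. The quality of the surrogate depends on the relaxation time of a Markov chain attached to the target. Gupta, He and O'Donnell \cite{GHO} certify every pure state using adaptive, target-dependent measurements and queries in arbitrary product bases. Coladangelo, Li, Slote and Wu \cite{CLSW} obtain robust certification of almost all targets from amplitudes in two bases. These protocols use much simpler measurements than ours. They do not estimate the fidelity to arbitrary additive accuracy for all targets and all $\rho$.

\paragraph{Fidelity estimation by interference}
The closest algorithmic precursor is due to Park, Chang, Kim, Teo and Jeong \cite{Park}. They combine a Hadamard test with classical evaluation of the target's phases, and improve on Pauli-based fidelity estimation \cite{FL}. Their protocol needs $\mathcal{O}(1/\epsilon^2)$ copies for phase states. In general its measurement depends on the moduli $|\psi(x)|$, and its cost depends on a Pauli norm that can be exponential. Hadamard tests and shadows have also been combined in Ref.~\cite{FEK}.

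\paragraph{Techniques}
Random tree codes and pruned searches through them come from sequential decoding \cite{Wozencraft,Fano}. Four-wise independent signs are a standard tool in sketching \cite{AMS}, and stabilizer sketches appear in Ref.~\cite{GS}. Our lower bounds use the polynomial method \cite{Beals}. Lemma~\ref{lem:markov} adapts the known use of Markov's inequality to bound first-order coefficients of bounded polynomials, as in Ref.~\cite{FHKL}. The new ingredients are the decomposition by schedules, the interference of two independent tree codes, and the random tree states of Appendix~\ref{app:lower}.

\subsection{Summary of tree-code shadows}

Two costs compete when a quantum state is measured before its model is known. The measurement guesses, to a resolution of $k$ bits, where along a string the model spends its entropy. This costs $2^{\mathcal{O}(n/k)}$ copies. The predictor resolves the remaining uncertainty by search, which costs $2^{\mathcal{O}(k)}$ queries per copy, up to polynomial factors. The lower bound shows that a target whose entropy is placed at random forces the same compromise on every protocol.

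\subsection{Outlook}

\paragraph{Sharp exponents and typical networks}
The constants in our two bounds are far apart, and we have not tested the protocol numerically. Networks trained on physical states may use only a few schedules. A measurement that favors those could be much cheaper than the worst case.

\paragraph{Simpler hardware}
We assume noiseless circuits with long-range gates. Can convolutional codes and local phases give the same tradeoff in small depth?

\paragraph{Other forms of access}
What is the optimal cost if the qubit order is unknown during the experiment, or if the model supplies marginals in every order?

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{The distribution of a snapshot}

Let $\Eref$ denote expectation under the \emph{reference law}, in which $U,U'$ are drawn as prescribed while $z$ and $\tau$ are independent and uniform. Plain $\E$ refers to the actual law of a snapshot of $\rho$.

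For a schedule $h$, put $r_i=\sum_{j\le i}k_jh_j$. We say that a string \emph{passes} the checked block $i$ if $x_i=A_ix_{<i}+c_i+z_i$. Let $S$ be the set of strings that pass all checked blocks. The three layers of $U$ give
\begin{equation}\label{eq:gexplicit}
g(x)=2^{r_K/2}\,s(x)\,\one[x\in S],\qquad s(x)=(-1)^{q(x)+\sum_{i\text{ free}}z_i\cdot x_i}.
\end{equation}
For fixed $z$, the vectors $c_i+z_i$ are uniform. The exponent of $s$ is a uniform polynomial of degree at most two, independent of the schedule and the checks. Consequently, under the reference law, the schedule, checks and signs of $g$ are independent of those of $g'$, and both have the same distribution.

\begin{fact}\label{fact:signs}
The signs $s(x)$ are uniform and four-wise independent.
\end{fact}

\begin{proof}
It suffices to find, for any four distinct points, a polynomial of degree at most two that equals $1$ at the first point and $0$ at the others. Translate the first point to the origin. The second and third are then linearly independent over $\mathbb{F}_2$, so some linear form $\lambda$ equals $1$ on both. Some linear form $\lambda'$ equals $1$ on the fourth. Take $(1+\lambda)(1+\lambda')$. Fewer points are handled in the same way.
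\end{proof}

Each string lies in $S$ with probability $2^{-r_K}$, given $h$. Together with Fact~\ref{fact:signs}, this gives
\begin{equation}\label{eq:frame}
\Eref\big[\,\ket g\!\bra g\ \big|\ h\,\big]=\mathbb{I}.
\end{equation}
Four-wise independence also gives $\E_s|\sum_xs(x)a(x)|^4\le3\|a\|^4$ for every complex vector $a$, where $\E_s$ averages only the signs. By Cauchy--Schwarz and spectral decomposition, all positive semidefinite $Y$ and $\rho$ therefore obey
\begin{equation}\label{eq:fourth}
\E_s\big[\bra gY\ket g\bra g\rho\ket g\big]\le3\,G\sum_xY(x,x)g(x)^2,
\qquad G:=\sum_u\rho(u,u)g(u)^2=\E_s\bra g\rho\ket g .
\end{equation}

\begin{fact}\label{fact:density}
The actual law has density $\Lambda=\frac12\bra{g+\tau g'}\rho\ket{g+\tau g'}$ with respect to the reference law. It satisfies
\begin{equation}\label{eq:density}
\Lambda\le\bra g\rho\ket g+\bra{g'}\rho\ket{g'}
\qquad\text{and}\qquad
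\frac14\sum_\tau2\tau\Lambda=\bra{g'}\rho\ket g .
\end{equation}
\end{fact}

\begin{proof}
For a pure input $\chi$, the outcome $(z,\tau)$ has amplitude $\frac12(\bra zU\ket\chi+\bar\tau\bra zU'\ket\chi)=\frac12 2^{-n/2}\langle g+\tau g'|\chi\rangle$. The relevant ancilla basis is chosen with probability $1/2$, and the reference probability of $(z,\tau)$ is $2^{-n}/4$. This gives $\Lambda$ for pure states, and hence for all states by linearity. The inequality follows from the parallelogram law. The identity follows from $\sum_\tau\tau=\sum_\tau\tau^2=0$.
\end{proof}

\subsection{Sequential decoding}

Fix a distribution $p$ on $\{0,1\}^n$, and write $r_i^p(x)$ for the numbers in Eq.~\eqref{eq:schedule}. Both $r_i^p(x)$ and the first $i$ entries of $h^p(x)$ depend only on $x_{\le i}$. Moreover,
\begin{equation}\label{eq:invariant}
p(x_{\le i})\le2^{-r^p_i(x)}\qquad\text{for all }0\le i\le K.
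\end{equation}
Indeed, this holds by definition when $h_i^p(x)=1$. Otherwise it is inherited from $i-1$.

Let $\mathcal{L}_i$ be the set of $i$-block prefixes that pass all checked blocks up to $i$ and whose schedule under $p$ is $(h_1,\dots,h_i)$. Define the \emph{list weights}
\begin{equation}
W_i=2^{r_i}\sum_{v\in\mathcal{L}_i}p(v),\qquad W=\sum_{i=0}^{K-1}W_i\ \ge\ W_0=1 .
\end{equation}
They do not depend on the signs. The next lemma controls both the variance and the running time.

\begin{lemma}\label{lem:weight}
For all $p$, $\rho$ and $0\le i\le K$, we have $\Eref[W_i]=2^{-i}$ and $\Eref[W_iG]\le(i+1)2^{-i}$. In particular, $\Eref[W]\le2$ and $\Eref[WG]\le4$.
\end{lemma}

\begin{proof}
Fix an $i$-block prefix $v$. Its schedule equals $(h_1,\dots,h_i)$ with probability $2^{-i}$. Given such an $h$, it passes the checks with probability $2^{-r_i}$. Summing over $v$ proves the first claim.

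For the second claim, it suffices to replace $G$ by $g(u)^2$ for a fixed string $u$. Given $h$, weighting by $g(u)^2$ is the same as conditioning on $u\in S$. Let $j=j(v)\le i$ be the number of leading blocks on which $v$ and $u$ agree. We claim that
\begin{equation}\label{eq:collision}
\Pr[v\text{ passes all checked blocks up to }i\mid h,\ u\in S]\le2^{-(r_i-r_j)}.
\end{equation}
This is trivial for $j=i$, so let $j<i$. If block $j+1$ is checked, then $u$ and $v$ cannot both pass it. If it is free, then $r_{j+1}=r_j$. For each later checked block $l\le i$, the vector $u_{<l}+v_{<l}$ is nonzero. Hence $A_l(u_{<l}+v_{<l})$ is uniform, and it is independent of $A_lu_{<l}+c_l$. So $v$ passes block $l$ with conditional probability $2^{-k_l}$, independently for different $l$. This proves Eq.~\eqref{eq:collision}.

When the schedule of $v$ agrees with $h$, we have $r_j=r_j^p(v)=r_j^p(u)$. Thus
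\begin{equation*}
\Eref[W_i\,g(u)^2]\le2^{-i}\sum_vp(v)\,2^{r^p_{j(v)}(u)}
\le2^{-i}\sum_{j=0}^ip(u_{\le j})\,2^{r_j^p(u)}\le(i+1)2^{-i},
\end{equation*}
where the last step is Eq.~\eqref{eq:invariant}.
\end{proof}

\begin{lemma}\label{lem:search}
The list $\mathcal{L}_K$ has at most $2^kW$ elements. It can be computed, together with the values of $p$ and $g$ on it, using at most $n2^kW$ queries and $\mathcal{O}(n^2)$ operations per query.
\end{lemma}

\begin{proof}
Start with the empty string and build $\mathcal{L}_i$ from $\mathcal{L}_{i-1}$ one bit at a time, keeping track of prefix probabilities.

If block $i$ is checked, each $v\in\mathcal{L}_{i-1}$ has exactly one extension that passes it. Keep this extension if its probability is at most $2^{-r_{i-1}-k_i}$. The list does not grow.

If block $i$ is free, append both bit values at each step. Discard a string as soon as its probability is at most $2^{-r_{i-1}-k_i}$. Extending a string cannot increase its probability, so the survivors are exactly $\mathcal{L}_i$. After each step, the number of surviving strings is at most
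\begin{equation*}
2^{r_{i-1}+k_i}\sum_{v\in\mathcal{L}_{i-1}}p(v)\le2^kW_{i-1}.
\end{equation*}

Hence at most $2^kW$ strings of each length are kept. Each kept string of length less than $n$ costs one query. Evaluating a check or a sign takes $\mathcal{O}(n^2)$ operations.
\end{proof}

\subsection{Mean, variance and cost of one snapshot}

\begin{lemma}\label{lem:snapshot}
For every state $\rho$ and every feature $O$ with autoregressive access, the estimator \eqref{eq:estimator} obeys
\begin{equation}
\E[\hat o]=\tr(O\rho)\qquad\text{and}\qquad\E[\hat o^2]\le24(K+1)4^K\tr(O^2).
\end{equation}
The expected number of queries needed to compute it is at most $t_0=22(n+1)4^k$. For $O=\ket\psi\!\bra\psi$ with access to $\psi$, one may take $t_0=12(n+1)2^k$.
\end{lemma}

\begin{proof}
\emph{Mean.} Average first over $\tau$ using Eq.~\eqref{eq:density}, and then over $g$ and $g'$ using Eq.~\eqref{eq:frame}:
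\begin{equation*}
\E[\hat o]=\Eref[\Lambda\hat o]=4^K\re\Eref\big[\bra gO_{hh'}\ket{g'}\bra{g'}\rho\ket g\big]
=\re\sum_{h,h'}\tr(O_{hh'}\rho)=\tr(O\rho).
\end{equation*}

\emph{Variance.} By Eq.~\eqref{eq:density}, we have $\E[\hat o^2]\le4\cdot16^K(V+V')$, where
\begin{equation*}
V=\Eref\big[|\bra gO_{hh'}\ket{g'}|^2\bra g\rho\ket g\big],\qquad
V'=\Eref\big[|\bra gO_{hh'}\ket{g'}|^2\bra{g'}\rho\ket{g'}\big].
\end{equation*}
In $V$, averaging over $(h',g')$ replaces the squared modulus by $\bra gY\ket g$, with $Y=2^{-K}\sum_{h'}O_{hh'}O_{hh'}^\dagger$. The diagonal of this matrix is $Y(x,x)=2^{-K}\|O\|_2^2\,p(x)\one[h^p(x)=h]$. Therefore $\sum_xY(x,x)g(x)^2=2^{-K}\|O\|_2^2\,W_K$. Now Eq.~\eqref{eq:fourth} and Lemma~\ref{lem:weight} give
\begin{equation*}
V\le3(K+1)4^{-K}\|O\|_2^2 .
\end{equation*}
In $V'$, averaging over $(h,g)$ produces $Y'=2^{-K}\sum_hO_{hh'}^\dagger O_{hh'}$, and
\begin{equation*}
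\sum_{x'}Y'(x',x')g'(x')^2=2^{-K}\|O\|_2^2\sum_xp(x)\,W'_K(x).
\end{equation*}
Here $W'_i(x)$ denotes the list weight for $g'$ and the distribution $p_x$. Applying Lemma~\ref{lem:weight} to each $p_x$ shows that $V'$ obeys the same bound as $V$. This proves the second-moment bound.

\emph{Cost.} List weights do not depend on signs, so Eq.~\eqref{eq:density} gives $\E[W]\le\Eref[WG]+\Eref[W]\le6$.

For $O=\ket\psi\!\bra\psi$ we have $p_x=p$ for all $x$. Then $\bra gO_{hh'}\ket{g'}$ is a product of two sums, each over a single list. Including the phase queries, each sum costs at most $6(n+1)2^k$ queries in expectation.

For general $O$, the outer search costs at most $6n2^k$ queries in expectation. The inner searches and phase queries cost at most $(n+1)2^k\sum_{x\in\mathcal{L}_K}W'(x)$, where $W'(x)=\sum_{i<K}W_i'(x)$. By Eq.~\eqref{eq:density}, independence under the reference law, and Lemmas~\ref{lem:weight} and~\ref{lem:search},
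\begin{equation*}
\E\sum_{x\in\mathcal{L}_K}W'(x)\le2\,\Eref\big[|\mathcal{L}_K|G\big]+4\,\Eref\big[|\mathcal{L}_K|\big]\le16\cdot2^k .
\end{equation*}
Adding the two costs proves the claim.
\end{proof}

\subsection{Feature prediction using median of means}

\begin{theorem}[Detailed restatement of Theorem~\ref{thm:upper}]\label{thm:upper-detail}
Let $\epsilon,\delta\in(0,1)$, $1\le k\le n$ and $K=\lceil n/k\rceil$. Fix features $O_1,\dots,O_M$ with autoregressive access and $\tr(O_i^2)\le B$. Set
\begin{equation*}
m=\big\lceil384(K+1)4^KB/\epsilon^2\big\rceil,\qquad L=\lceil4\ln(M/\delta)\rceil,\qquad N=mL .
\end{equation*}
Run Algorithm~\ref{alg} for each feature on the same tree-code shadow of size $N$. Allow $16mt_0$ queries per batch, with $t_0$ as in Lemma~\ref{lem:snapshot}. Then, for every state $\rho$, all $M$ outputs are within $\epsilon$ of $\tr(O_i\rho)$ with probability at least $1-\delta$. Each output takes at most $16Nt_0$ queries and $\mathcal{O}(n^2Nt_0)$ operations, in the worst case.
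\end{theorem}

\begin{proof}
Fix a feature. Call a batch bad if it needs more queries than its budget, or if its full average has error larger than $\epsilon$. By Lemma~\ref{lem:snapshot}, each event has probability at most $1/16$: the first by the bound on the expected cost, and the second by Chebyshev's inequality. The median is $\epsilon$-accurate unless at least half of the batches are bad. The batches are independent, so Hoeffding's inequality bounds the probability of this by $\mathrm{e}^{-2L(3/8)^2}\le\mathrm{e}^{-L/4}\le\delta/M$. A union bound finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Detailed statement and proof idea}

For integers $N,T\ge1$, an \emph{$(N,T)$-protocol} has two stages. First, a POVM that does not depend on the target is applied to $\rho^{\otimes N}$. Second, a predictor receives the classical outcome and makes at most $T$ queries to the target $\psi$. For all $\rho$ and $\psi$, its output must be within $1/4$ of $\bra\psi\rho\ket\psi$ with probability at least $2/3$.

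Adaptive measurements and shared randomness are special cases of the first stage. The predictor has unlimited computing power and may be quantum. A quantum query is a unitary $\sum_w\ket w\!\bra w\otimes V_w$, where $V_w$ is determined by the answer to the classical query $w$.

Refining the POVM can only help the predictor. We may therefore assume that its elements are $\ket e\!\bra e$ for unnormalized vectors $e$. We write sums over $e$; continuous outcomes are treated identically with integrals. The predictor \emph{accepts} if its output exceeds $1/2$. Logarithms in this appendix are binary.

\begin{theorem}[Detailed restatement of Theorem~\ref{thm:lower}]\label{thm:lower-detail}
Suppose that an $(N,T)$-protocol exists for $n$ qubits. Then all positive integers $K,k$ with $Kk+3\log N+11\le n$ satisfy
\begin{equation}\label{eq:lower}
N^2\Big(2^{-K/2}+12KT^2\,2^{-k/4}\Big)\ge\frac1{500}.
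\end{equation}
Consequently, $\log(2N)\cdot\log(2NT)\ge n/1700$.
\end{theorem}

\paragraph*{Proof idea:}
We build a target in which each block, given the preceding ones, is either uniformly random or determined. A fresh coin makes this choice at every prefix. A measurement vector is fixed before the coins are known. Where it is spread over many continuations, a uniform block leaves too many signs to query. Where it is concentrated on a few, it almost always misses a determined block. Only paths on which it anticipates all $K$ coins remain useful, and they carry a fraction $2^{-K}$ of the weight. Hence no algorithm with few queries correlates well with any linear function of the state. A hybrid argument then reduces joint measurements to linear functions.

\subsection{A bound for functions of low degree}

Let $\zeta_1,\zeta_2,\dots$ be finitely many independent random variables with finite ranges. A function has \emph{degree at most $d$} if it is a sum of terms that each depend on at most $d$ variables. Fixing some variables, or merging several into one, does not increase the degree.

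Suppose that the answer to each query depends on at most one variable. Each query then raises the degree of every amplitude by at most one. So the acceptance probability after $T$ queries has degree at most $2T$ \cite{Beals}.

We also use A.~A.~Markov's inequality: a real polynomial $P$ of degree at most $d$ that maps $[0,1]$ into $[0,1]$ obeys $|P'(0)|\le d^2$.

\begin{lemma}\label{lem:markov}
Let $f$ have degree at most $d$ and values in $[0,1]$. Let $a_i=a_i(\zeta_i)$ be complex random variables with mean zero. Then
\begin{equation*}
\Big|\E\Big[f\sum_ia_i\Big]\Big|\le2d^2\max_i\E|a_i| .
\end{equation*}
\end{lemma}

\begin{proof}
Put $f_i(\zeta_i)=\E[f|\zeta_i]-\E[f]$, and choose any values $\zeta_i^*$. Independently for each $i$, overwrite $\zeta_i$ by $\zeta_i^*$ with probability $t$. The resulting expectation $P(t)$ of $f$ is a polynomial of degree at most $d$ that maps $[0,1]$ into $[0,1]$. Its derivative at zero is $\sum_if_i(\zeta_i^*)$, so this sum has modulus at most $d^2$.

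Choosing maximizers and then minimizers gives $\sum_i(\max f_i-\min f_i)\le2d^2$. Each $f_i$ has mean zero, so $\sum_i\|f_i\|_\infty\le2d^2$. Finally, $|\E[fa_i]|=|\E[f_ia_i]|\le\|f_i\|_\infty\E|a_i|$.
\end{proof}

\subsection{Random tree states}

Let $Q=2^k$. Consider the tree whose nodes at depth $\ell$ are the strings of $\ell$ blocks of length $k$, for $0\le\ell\le K$. Give all nodes independent \emph{labels}.
\begin{itemize}
\item An inner node $v$ is \emph{open} with probability $1/2$. Otherwise it is \emph{forced to} a uniformly random block $c\in\{0,1\}^k$. The distribution $p(\cdot|v)$ of the next block is uniform in the first case, and concentrated on $c$ in the second.
\item A leaf $x$ has a uniformly random sign $\sigma(x)$.
\end{itemize}
The \emph{random tree state} is the unit vector $\varphi(x)=\sigma(x)\sqrt{p(x)}$.

At a prefix that consists of $v$ and a possibly empty, incomplete block, the next bit is fair if $v$ is open. Otherwise it equals the corresponding bit of the forced block. This defines autoregressive access, and every answer depends on a single label.

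For $v$ at depth $\ell$, let $\varphi_v$ be the state defined in the same way by the subtree at $v$. It has dimension $D_\ell=Q^{K-\ell}$. Since $\E[p(c|v)]=1/Q$ and the signs are independent,
\begin{equation}\label{eq:treemoments}
\E[p(v)]=Q^{-\ell},\qquad\E[\varphi_v]=0,\qquad\E\big[\ket{\varphi_v}\!\bra{\varphi_v}\big]=\mathbb{I}/D_\ell .
\end{equation}

\begin{lemma}\label{lem:corr}
Let $f$ be a function of the labels with degree at most $d$ and values in $[0,1]$. For every fixed complex vector $y$,
\begin{equation*}
\big|\E[f\langle y|\varphi\rangle]\big|\le\eta\,\big(\E|\langle y|\varphi\rangle|^2\big)^{1/2},
\qquad\eta=2^{-K/2}+3Kd^2Q^{-1/4}.
\end{equation*}
\end{lemma}

\begin{proof}
We may assume $\|y\|^2=Q^K$, so that $\E|\langle y|\varphi\rangle|^2=1$. Let $y_v$ be the restriction of $y$ to the leaves below $v$. Call a block $c$ \emph{heavy} at $v$ if $\|y_{vc}\|^2>Q^{-1/2}\|y_v\|^2$, and \emph{light} otherwise. Each node has at most $\sqrt Q$ heavy blocks.

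Call the edge from $v$ to $vc$ \emph{matched} if $c$ is heavy and $v$ is open, or if $c$ is light and $v$ is forced. Set $\kappa(v)=\sqrt{p(v)}$ if all edges on the path to $v$ are matched, and $\kappa(v)=0$ otherwise. This number depends only on labels strictly above $v$. Sorting the leaves by their first unmatched edge gives
\begin{equation*}
\langle y|\varphi\rangle=Z+\sum_{\ell=0}^{K-1}(X_\ell+Y_\ell),\qquad Z=\sum_x\overline{y(x)}\,\sigma(x)\kappa(x),
\end{equation*}
where, with $v$ ranging over the nodes at depth $\ell$,
\begin{align*}
X_\ell&=\sum_v\ \sum_{c\text{ light at }v}\kappa(v)\,\one[v\text{ is open}]\,Q^{-1/2}\langle y_{vc}|\varphi_{vc}\rangle,\\
Y_\ell&=\sum_v\kappa(v)\sum_{c\text{ heavy at }v}\one[v\text{ is forced to }c]\,\langle y_{vc}|\varphi_{vc}\rangle .
\end{align*}

\emph{Fully matched paths.} Whether $c$ is heavy or light, the expectation of $p(c|v)$ times the indicator that the edge is matched equals $1/(2Q)$. Hence $\E[\kappa(x)^2]=(2Q)^{-K}$ for every leaf. The signs are independent, so $\E|Z|^2=2^{-K}$ and $|\E[fZ]|\le2^{-K/2}$.

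For the remaining terms, put $R_\ell^2=\sum_vp(v)\|y_v\|^2/D_\ell$, with $v$ at depth $\ell$. This depends only on labels at depth less than $\ell$. By Eq.~\eqref{eq:treemoments} we have $\E[R_\ell^2]=1$, and so $\E[R_\ell]\le1$.

\emph{Light blocks at open nodes.} Condition on all labels at depth at most $\ell$, and regard each subtree at depth $\ell+1$ as one variable. The term $(v,c)$ of $X_\ell$ depends only on the subtree at $vc$ and has mean zero. Its expected modulus is at most
\begin{equation*}
\sqrt{p(v)}\,\frac{\|y_{vc}\|}{\sqrt{QD_{\ell+1}}}\le Q^{-1/4}\sqrt{p(v)}\,\frac{\|y_v\|}{\sqrt{D_\ell}}\le Q^{-1/4}R_\ell .
\end{equation*}
Applying Lemma~\ref{lem:markov} and then removing the conditioning gives $|\E[fX_\ell]|\le2d^2Q^{-1/4}$.

\emph{Heavy blocks at forced nodes.} Condition on all labels at depth less than $\ell$, and regard each subtree at depth $\ell$ as one variable. The term $v$ of $Y_\ell$ depends only on the subtree at $v$ and has mean zero. By Cauchy--Schwarz over the heavy blocks, its expected modulus is at most
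\begin{equation*}
\frac{\sqrt{p(v)}}{2Q}\sum_{c\text{ heavy at }v}\frac{\|y_{vc}\|}{\sqrt{D_{\ell+1}}}
\le\frac{\sqrt{p(v)}}{2Q}\cdot\frac{Q^{1/4}\|y_v\|}{\sqrt{D_\ell/Q}}\le\tfrac12Q^{-1/4}R_\ell .
\end{equation*}
Lemma~\ref{lem:markov} now gives $|\E[fY_\ell]|\le d^2Q^{-1/4}$. Summing over $\ell$ completes the proof.
\end{proof}

\subsection{From linear functions to joint measurements}

\begin{proof}[Proof of Theorem~\ref{thm:lower-detail}]
Let $J=2^{\lceil3\log N\rceil+10}$, so that $1024N^3\le J\le2048N^3$. Draw $J$ independent random tree states $\varphi^{(1)},\dots,\varphi^{(J)}$. For $\xi\in\{\pm1\}^J$, define
\begin{equation*}
\ket{\chi_\xi}=\frac1{\sqrt J}\sum_{j=1}^J\xi_j\ket j\ket{\varphi^{(j)}} .
\end{equation*}
By assumption this uses at most $n$ qubits, and we set the others to $\ket0$. The target is $\psi=\chi_{(1,\dots,1)}$. Each query to it depends on at most one label, and never on $\xi$. The measured state is $\chi_\xi$.

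Let $P_j$ be the acceptance probability, averaged over the trees, when $\xi_1,\dots,\xi_j$ are uniformly random and the other signs are $+1$. For $j=0$ the fidelity is one, so $P_0\ge2/3$. For $j=J$ the fidelity is $(\sum_j\xi_j/J)^2$. It has mean $1/J$, and exceeds $1/4$ with probability at most $4/J$. Hence
\begin{equation}\label{eq:gap}
P_0-P_J\ge\frac13-\frac4J .
\end{equation}

We now bound $P_{j-1}-P_j$, which is half the difference between the acceptance probabilities for $\xi_j=+1$ and $\xi_j=-1$. Condition on all other signs and all other trees. Expand
\begin{equation*}
\ket{\chi_\xi}^{\otimes N}=\sum_{t=0}^N\xi_j^{\,t}\ket{\Psi_t},
\end{equation*}
where $\Psi_t$ is the component in which exactly $t$ copies have index $j$. These components are orthogonal, and their squared norms form the binomial distribution with parameters $N$ and $1/J$. With $\mu=N/J$, a union bound gives
\begin{equation}\label{eq:binomial}
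\sum_{t\ge s}\|\Psi_t\|^2\le\mu^s\qquad\text{for all }s\ge1.
\end{equation}
Note that $\Psi_0$ does not depend on $\varphi^{(j)}$, while $\Psi_1$ is linear in $\varphi^{(j)}$.

Let $f_e$ be the probability that the predictor accepts on outcome $e$. As a function of the labels of tree $j$, it has degree at most $2T$. The operator $F=\sum_ef_e\ket e\!\bra e$ obeys $0\preceq F\preceq\mathbb{I}$. Write $\Psi_{\rm even}$ and $\Psi_{\rm odd}$ for the sums of $\Psi_t$ over even and odd $t$. The quantity to be bounded is $2\re\E\bra{\Psi_{\rm even}}F\ket{\Psi_{\rm odd}}$. By Eq.~\eqref{eq:binomial},
\begin{equation*}
\big|\bra{\Psi_{\rm even}}F\ket{\Psi_{\rm odd}}-\bra{\Psi_0}F\ket{\Psi_1}\big|
\le\|\Psi_{\rm even}-\Psi_0\|\,\|\Psi_{\rm odd}\|+\|\Psi_{\rm odd}-\Psi_1\|\le2\mu^{3/2}.
\end{equation*}
For each $e$, the number $\langle e|\Psi_1\rangle$ is a fixed linear function of $\varphi^{(j)}$. Apply Lemma~\ref{lem:corr} with $d=2T$, then Cauchy--Schwarz and $\sum_e\ket e\!\bra e=\mathbb{I}$:
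\begin{equation*}
\big|\E\bra{\Psi_0}F\ket{\Psi_1}\big|
\le\eta\sum_e|\langle\Psi_0|e\rangle|\,\big(\E|\langle e|\Psi_1\rangle|^2\big)^{1/2}
\le\eta\,\|\Psi_0\|\,\big(\E\|\Psi_1\|^2\big)^{1/2}\le\eta\sqrt\mu .
\end{equation*}
Here $\eta=2^{-K/2}+12KT^22^{-k/4}$. Removing the conditioning and summing over $j$ yields
\begin{equation}\label{eq:total}
P_0-P_J\le2\eta\sqrt{NJ}+\frac{4N^{3/2}}{\sqrt J}\le91\,\eta N^2+\frac18 .
\end{equation}
Together with Eq.~\eqref{eq:gap} and $J\ge1024$, this gives $91\,\eta N^2\ge1/5$, which implies Eq.~\eqref{eq:lower}.

For the final claim, choose
\begin{equation*}
K=\lceil4\log N\rceil+21,\qquad k=\big\lceil4\log(12000\,KN^2T^2)\big\rceil .
\end{equation*}
The left-hand side of Eq.~\eqref{eq:lower} is then at most $2^{-21/2}+1/1000<1/500$. Therefore $n<Kk+3\log N+11$. Now $K\le22\log(2N)\le22N$, and hence $k\le74\log(2NT)$. It follows that $n<1700\log(2N)\log(2NT)$.
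\end{proof}

\section{Proof of Theorem~\ref{thm:stab}}\label{app:stab}

We use one standard property of stabilizer states: their support in the computational basis is an affine subspace, on which all amplitudes have the same modulus \cite{DD}.

\begin{theorem}[Detailed restatement of Theorem~\ref{thm:stab}]
Consider an $(N,T)$-protocol that measures each copy separately, with a POVM whose elements are multiples of projectors onto stabilizer states. The $N$ POVMs may be random and correlated, but are chosen before any outcome is seen. Then $N(N+T)^2\ge2^{(n-1)/2}/48$.
\end{theorem}

\begin{proof}
Let $Q=2^{n-1}$. Draw a uniform string $a\in\{0,1\}^{n-1}$ and independent uniform signs $\sigma(v)$, and set
\begin{equation*}
\ket\beta=\frac1{\sqrt Q}\sum_{v\in\{0,1\}^{n-1}}\sigma(v)\ket v,\qquad
\ket{\psi_\pm}=\frac{\ket0\ket a\pm\ket1\ket\beta}{\sqrt2}.
\end{equation*}
The target is $\psi_+$. The states $\psi_+$ and $\psi_-$ are orthogonal, so their acceptance probabilities differ by at least $1/3$.

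Fix the POVMs, and replace the copies of $\psi_+$ by $\psi_-$ one at a time. Let $\ket e=\ket0\ket{e_0}+\ket1\ket{e_1}$ range over the POVM vectors for the copy being replaced. Let $f_e$ be the acceptance probability given this outcome, averaged over the outcomes of the other copies. For fixed $a$, each of those outcome probabilities has degree at most two in the signs. So $f_e$ has degree at most $d=2(N+T)$. The replacement changes the average acceptance probability by
\begin{equation}\label{eq:stabstep}
2\re\sum_e\E\big[f_e\,\langle a|e_0\rangle\langle e_1|\beta\rangle\big].
\end{equation}

Only vectors with $e_0\ne0$ and $e_1\neq0$ contribute. For these, the two halves of the affine support have the same size $s$, and all nonzero entries have the same modulus $\gamma$. Thus $\|e\|^2=2s\gamma^2$ and $\E|\langle a|e_0\rangle|=s\gamma/Q$. For each fixed $a$, Lemma~\ref{lem:markov} gives
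\begin{equation*}
\big|\E_\sigma[f_e\langle e_1|\beta\rangle]\big|\le2d^2\gamma/\sqrt Q .
\end{equation*}
Each term of the sum in Eq.~\eqref{eq:stabstep} therefore has modulus at most $d^2\|e\|^2Q^{-3/2}$. Since $\sum_e\|e\|^2=2Q$, one replacement changes the acceptance probability by at most $4d^2/\sqrt Q$. Summing over the $N$ copies and averaging over the POVMs gives $1/3\le16N(N+T)^2/\sqrt Q$.
\end{proof}

\end{document}
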